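# A reweighted roughness penalty for nearly locally minimax density estimation over Delaunay surfaces and weighted graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-step penalized likelihood method is proposed for estimating a density over a triangulated surface. A pilot fit recovers the order of magnitude of the density, and then replaces the mass matrix in a second fit. The method is compared, one piecewise constant density at a time, with the best estimator that knows this density within a factor of two and knows a bound on its roughness. When roughness is the $\ell^1$ norm of the discrete Laplacian of the log density, the method matches this benchmark in $L^1$ loss up to a factor $\log n$. For quadratic roughness measures that dominate this norm, including the squared discrete Laplace–Beltrami penalty, a variant matches it in squared Hellinger loss up to an absolute constant. Both results hold on every fixed Delaunay mesh, and on every connected graph with nonnegative weights, with no shape regularity and no upper or lower bound on the density. They carry a discretization term and explicit remainders. On closed surfaces uniformly bi-Lipschitz to a fixed one, with bounded roughness and cells at worst polynomially small in $n$, the remainders are of parametric order up to logarithms. In an example, the usual Laplace–Beltrami penalty and fixed-bandwidth kernels fail for every tuning, while the proposed estimator converges.

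*Keywords:* differential regularization, surface finite elements, local minimax risk, effective resistance

## 1. Introduction

This work asks whether a roughness penalty method, in the finite-dimensional form in which it is computed, can be nearly optimal whatever the domain, the mesh and the signal. Earthquake epicentres show why all three matter. They lie on a curved surface, their density varies by orders of magnitude between faults and plate interiors, and a mesh that follows the faults has triangles of very different sizes and shapes.

Penalizing the log density goes back to Silverman [20] and was developed by Gu and Qiu [13]. Ferraccioli et al. [12] treat irregular planar domains. Arnone et al. [1] treat two-dimensional manifolds, using the penalty $\int(\Delta_{\mathcal M}\log f)^2$ and surface finite elements. Their estimator, DE-PDE, performs well in simulations with localized modes and ridges. Its convergence theorem, however, concerns the infinite-dimensional problem. It requires a bounded log density and a further condition on the estimator itself, and it comes with no lower bound.

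Existing optimality theory largely relies on regular geometry. Cleanthous et al. [8] assume volume and heat kernel estimates. Klopp and Noskov [16] obtain minimax rates under spectral growth conditions and bounds on the density. On graphs, Wang et al. [23] give regression upper bounds under the roughness measure $\|Lu\|_1$, where $L$ is the graph Laplacian. Minimax results are available for lattices [18], for graphs with prescribed eigenvalue growth [15], and for total variation classes of log densities on networks [2]. Juditsky and Nemirovski [14] prove near-optimality without explicit rates, for Gaussian observations under constraints of quadratic type. We know of no density estimator shown to be nearly minimax on arbitrary meshes, even in the worst-case sense.

Here we prove such a result in a local form. At each density, the benchmark is the minimax risk over its perturbations by a factor of at most two that respect a roughness budget. Feldman et al. [11] use multiplicative neighbourhoods of this kind for Wasserstein loss. Theorem 1 treats the roughness $\|L\log f\|_1$, which grows only logarithmically when a mode shrinks to a single cell of a regular grid. Theorem 2 treats quadratic measures, including the one in [1]. All constants in these two theorems are absolute.

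The proofs rest on three observations. First, a gradient penalty finds the density within a constant factor outside a set of small mass. Second, a suitable higher-order penalty, weighted by this pilot, obeys an $L^1$ stability inequality that bounds the error of the nonlinear fit by that of a linear smoother. Third, if this smoother is noisy, its own eigenvectors generate alternatives that no estimator can resolve.

Several ingredients are borrowed. The pilot satisfies a discrete version of the contraction inequality of Brezis and Strauss [7]. Comparison of penalized estimators with linear ones appears in Eggermont and LaRiccia [10]. Letting a pilot set the speed of a diffusion is an idea of Botev et al. [6]. Our penalty matrices are, up to a diagonal term, weighted versions of the precision matrices of Lindgren et al. [17]. Matching a linear smoother with a Gaussian prior is a classical device [see, e.g., 14].

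Section 2 defines the estimators and Section 3 states their optimality properties. Section 4 derives rates on surfaces and makes the comparison with DE-PDE. Section 5 discusses computation and Section 6 lists what remains open. All proofs are in the appendices.

## 2. Density estimation over meshes

### 2.1. Meshes as weighted graphs

Let the domain $\mathcal M$ have measure one. Divide it into $K\ge2$ cells, indexed by nodes $x$, with measures $m_x>0$. We identify a probability vector $p$ with the density equal to $p_x/m_x$ on cell $x$. If $p$ is positive, we write $u_p=\log(p/m)$. Products, quotients and functions of vectors are taken entrywise. The squared Hellinger distance is $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

Let $c_{xy}=c_{yx}\ge0$ be the weights of a connected graph on the nodes, and set
$$(Lu)_x=\sum_y c_{xy}(u_x-u_y).$$
This is all the structure needed for Theorems 1 and 2. Their remainders involve
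$$\rho=\max_{u\text{ nonconstant}}\frac{\operatorname{osc}(u)^2}{u^\top Lu},\qquad \ell=1+\log\frac1{\min_x m_x},$$
where $\operatorname{osc}(u)=\max u-\min u$. The number $\rho$ is the largest effective resistance between two nodes. Since $Lu$ sums to zero, $u^\top Lu\le\operatorname{osc}(u)\|Lu\|_1$, and therefore
$$\operatorname{osc}(u)\le\rho\|Lu\|_1. \tag{1}$$

On a triangulated surface we use barycentric cells, and $L$ is the stiffness matrix of linear finite elements, called $R_1$ in [1]. Every closed polyhedral surface has an intrinsic Delaunay triangulation with the same vertices, reached by edge flips, whose weights are nonnegative [5]. Our sign condition thus restricts neither the surface nor its nodes. Sharp and Crane [19] construct nonnegative weights for meshes with boundary.

### 2.2. Roughness and local minimax risks

The *absolute roughness* of $p$ is $\|Lu_p\|_1$, the discrete counterpart of $\int|\Delta_{\mathcal M}\log f|$. A *quadratic roughness* is a form $Q(u)=u^\top Au$, with $A$ symmetric and $A\mathbf 1=0$, such that
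$$Q(u)\ge\|Lu\|_1^2\quad\text{for all }u. \tag{2}$$
The penalty of [1] has $A=LR_0^{-1}L$, where $R_0$ is the mass matrix. It satisfies (2) by the Cauchy–Schwarz inequality, because $R_0\preceq\operatorname{diag}(m)$. Adding nonnegative terms of higher order preserves (2).

For $n$ independent observations from $q$, define
$$\mathcal R_1(p,\kappa)=\inf_{\tilde f}\ \sup\big\{\mathbb E_q\|\tilde f-q\|_1:\ p/2\le q\le2p,\ \|L(u_q-u_p)\|_1\le\kappa\big\},$$
$$\mathcal R_2(p,J)=\inf_{\tilde f}\ \sup\big\{\mathbb E_q\,d_H^2(\tilde f,q):\ p/2\le q\le2p,\ Q(u_q-u_p)\le J\big\}.$$
Here $q$ ranges over probability vectors, and $\tilde f$ may depend on $p$, $\kappa$ and $J$. Cell counts are sufficient in these problems. Averaging $\tilde f$ over cells increases neither loss, so it suffices to consider vector-valued estimators.

### 2.3. Model description

Let $n\ge3$ observations be drawn independently from an arbitrary density $f$. Form three disjoint subsamples of size $N=\lfloor n/3\rfloor$, and let $P_1,P_2$ be the cell frequencies of the first two. Put $\lambda_0=64\rho(\log n)/N$.

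*The pilot.* For $\lambda\ge\lambda_0$, let $\tilde u$ minimize
$$-P_1^\top u+\sum_x m_xe^{u_x}+\frac\lambda2\,u^\top Lu. \tag{3}$$
Set $\tilde q=me^{\tilde u}$, $\pi=16\tilde q$ and $\Pi=\operatorname{diag}(\pi)$.

For $a\in\{0,1/32\}$, let $\Phi_{a,x}(t)=m_xe^t$ on the interval where $a\pi_x\le m_xe^t\le\pi_x$. Beyond each finite endpoint, continue $\Phi_{a,x}$ by its second-order Taylor polynomial.

*The estimator $\hat f_1$.* For $k\ge1$, let $\hat u$ minimize
$$-P_2^\top u+\sum_x\Phi_{0,x}(u_x)+\frac12\,u^\top\Pi\big\{(I+\lambda\Pi^{-1}L)^k-I\big\}u, \tag{4}$$
and put $\hat p_{\lambda,k}=\Phi_0'(\hat u)$. For $k=2$ the penalty matrix is $\lambda L+\frac{\lambda^2}2L\Pi^{-1}L$. Its second term is the DE-PDE penalty with the pilot in place of the mass matrix.

The functions (3) and (4) are strictly convex and tend to infinity along every ray, so their minimizers exist and are unique. Differentiating along constants shows that $\tilde q$ and $\hat p_{\lambda,k}$ are probability vectors.

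We take as candidates $\lambda=2^j\lambda_0$ with $0\le j\le2\log_2n$, and $1\le k\le\lceil\log_2n\rceil$. The estimator $\hat f_1$ is chosen among them by the minimum distance rule on the third subsample. Among $M$ fixed candidates, this rule has expected $L^1$ error at most three times the smallest error plus $C\sqrt{\log(2M)/N}$, by [9, Theorem 6.3] and Hoeffding's inequality.

*The estimator $\hat f_2$.* Use the pilot with $\lambda=\lambda_0$. For $0\le d<K$, let $W_d$ be spanned by the eigenvectors of $Ae=\mu\Pi e$ with the $d+1$ smallest eigenvalues. Let $\hat u$ minimize
$$-P_2^\top u+\sum_x\Phi_{1/32,x}(u_x),\qquad u\in W_d. \tag{5}$$
Clip $me^{\hat u}$ to $[\pi/32,\pi]$ and normalize. The estimator $\hat f_2$ is chosen among these $K$ candidates by the hold-out rule of Birgé [4] on the third subsample. Its expected squared Hellinger error is at most $C$ times the sum of the smallest squared error and $\log(2K)/N$.

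Neither estimator needs to know the roughness of the density.

## 3. Optimality properties

Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

For a positive vector $\pi$, let $0=\mu_0<\mu_1\le\cdots$ be the eigenvalues of $Le=\mu\operatorname{diag}(\pi)e$. Take eigenvectors $e_i$ that are orthonormal for the weights $\pi$, and define
$$S_\pi(\lambda)=\sum_x\pi_x\sigma_x,\qquad \sigma_x^2=\frac1n\sum_{0<\mu_i\le1/\lambda}e_i(x)^2. \tag{6}$$
This measures the $L^1$ size of the sampling noise at frequencies up to $1/\lambda$.

**Theorem 1.** *Consider any graph as in Section 2.1 and any $n\ge3$. Let $p$ be a positive probability vector, let $\kappa>0$ satisfy $\kappa\ge\|Lu_p\|_1$, and put $\eta_1=n^{-1/2}+\kappa\rho/n$. For every density $f$,*
$$\mathbb E_f\|\hat f_1-f\|_1\le C\|f-p\|_1+C(\log n)\{\mathcal R_1(p,\kappa)+\eta_1\}. \tag{7}$$
*Moreover, $\varepsilon_1=\inf_{\lambda>0}\{\lambda\kappa+S_p(\lambda)\}$ satisfies*
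$$c\,\varepsilon_1\le\mathcal R_1(p,\kappa)+\eta_1\le C(\log n)(\varepsilon_1+\eta_1). \tag{8}$$

*Proof.* See Appendix B. □

With $f=p$, inequality (7) says that knowing the density within a factor of two, and knowing its roughness, gains at most a logarithm, apart from the remainder. Inequality (8) identifies this local risk through an eigenvalue problem.

For quadratic roughness there is no logarithmic factor. Let $d_p(\tau)$ be the number of eigenvalues of $Ae=\mu\operatorname{diag}(p)e$ in $(0,1/\tau]$.

**Theorem 2.** *Consider any graph as in Section 2.1, any quadratic roughness $Q$ satisfying (2), and any $n\ge3$. Let $p$ be a positive probability vector and let $J>0$ satisfy $J\ge Q(u_p)$. Put*
$$\beta=1+\rho\sqrt J,\qquad \eta_2=\frac{\beta^3\ell\log n}{n},\qquad \varepsilon_2=\inf_{\tau>0}\Big\{\tau J+\frac{d_p(\tau)}n\Big\}.$$
*Then $\varepsilon_2\le C\{\mathcal R_2(p,J)+\eta_2\}$ and, for every density $f$,*
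$$\mathbb E_f\,d_H^2(\hat f_2,f)\le C\{\varepsilon_2+\eta_2+\beta^2\ell\|f-p\|_1\}. \tag{9}$$
*In particular, $\mathbb E_p\,d_H^2(\hat f_2,p)\le C\{\mathcal R_2(p,J)+\eta_2\}$.*

*Proof.* See Appendix C. □

Both theorems apply also to networks, to volume meshes with nonnegative weights, and to weights encoding a prescribed anisotropy. Dimension two matters only for the size of the remainders, to which we now turn.

## 4. Rates over two-dimensional manifolds

### 4.1. Rates without shape regularity

**Assumption 1.** *$\mathcal M$ is a closed polyhedral surface of area one, with an intrinsic Delaunay triangulation. It is $b$-bi-Lipschitz homeomorphic to a fixed smooth closed connected surface $\mathcal M_0$.*

No bound is placed on the aspect ratios or the grading of the triangles. Write $\mathcal E(p)=1+\sum_xp_x\log_+(p_x/m_x)$, and note that $\mathcal E(p)\le\ell$.

**Corollary 1.** *Under Assumption 1, with $C$ depending only on $\mathcal M_0$ and $b$, we have $\rho\le C\ell$. In the setting of Theorem 1,*
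$$\mathbb E_f\|\hat f_1-f\|_1\le C\Big\{\|f-p\|_1+\Big(\frac{\mathcal E(p)\kappa}{n}\Big)^{1/3}+\Big(\frac{(1+\kappa\ell)\log n}{n}\Big)^{1/2}\Big\}. \tag{10}$$
*In the setting of Theorem 2, with $A=LR_0^{-1}L$,*
$$\mathbb E_p\,d_H^2(\hat f_2,p)\le C\Big\{\frac{(\mathcal E(p)J)^{1/3}}{n^{2/3}}+\frac{(1+J)^{3/2}\ell^4\log n}{n}\Big\}. \tag{11}$$

*Proof.* See Appendix D. □

If the smallest cell is polynomially small in $n$, then $\ell=O(\log n)$. For bounded roughness, the remainders are then parametric up to logarithms.

To pass to a continuous log density $u$ on $\mathcal M$, take its Ritz projection $u_h$, which solves $(Lu_h)_x=-\int\psi_x\Delta_{\mathcal M}u$ for the nodal basis functions $\psi_x$. On every mesh, $\|Lu_h\|_1\le\int|\Delta_{\mathcal M}u|$ and $u_h^\top LR_0^{-1}Lu_h\le\int(\Delta_{\mathcal M}u)^2$. With $p$ proportional to $me^{u_h}$, the term $\|f-p\|_1$ is a purely deterministic discretization error.

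### 4.2. A comparison with DE-PDE and kernel estimators

Consider the flat unit torus with a square grid of spacing $n^{-2}$, every square being cut along the same diagonal. Let $f_n$ be the equal mixture of the uniform density on the torus and the uniform density on one cell. Given data $X_1,\dots,X_n$, DE-PDE with exact integration is $e^{\hat u}$, where $\hat u$ minimizes
$$-\frac1n\sum_iu(X_i)+\int e^u+\lambda\,u^\top LR_0^{-1}Lu$$
over linear finite element functions.

**Proposition 1.** *In this example, $\mathbb E\|\hat f_1-f_n\|_1\le C(\log^2n/n)^{1/3}$. The $L^1$ error of DE-PDE is at least $1-o(1)$, uniformly over all samples and all $\lambda>0$. The same lower bound holds, uniformly over the bandwidth, for the periodized kernel estimator with a fixed bounded, compactly supported probability kernel.*

*Proof.* See Appendix E. □

No rule for selecting the smoothing parameter can therefore give these two methods the guarantee (10).

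## 5. Computation of the estimators

Problem (3) is smooth and convex, with a sparse Hessian. For (4), put $G=(\Pi+\lambda L)^{-1}\Pi$ and iterate
$$u\leftarrow G^k\big(u+\{P_2-\Phi_0'(u)\}/\pi\big).$$
This is the proximal gradient method with unit step in the inner product with weights $\pi$. It converges because $\Phi_0''\le\pi$. Each iteration uses $k$ solves with one sparse factorization, and the penalty matrix is never formed. Problem (5) requires a generalized eigendecomposition and a strongly convex minimization. Throughout the construction and the theorems, $\rho$ may be replaced by any upper bound.

## 6. Conclusions and open problems

A roughness penalty weighted by a pilot is nearly locally minimax on every Delaunay mesh, up to explicit remainders. The results concern the modified estimators of Section 2.3 and their exact minimizers. We have not optimized the constants or run simulations.

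We do not know whether the logarithm in (7), or the dependence on $\rho$, can be removed by another estimator. The mesh must be fixed or built from independent data. Finally, optimality is relative to the given matrix $L$, so learning the directions of a fault system from the same observations is a separate problem.

## Appendix A. Preliminaries and the pilot

All upper bounds are trivial for bounded $n$, so in proving them we take $n$ larger than an absolute constant. Let $\mathbf f$ be the vector of cell probabilities of $f$, and put $\Delta=\|f-p\|_1\ge\|\mathbf f-p\|_1$. Write $\|\cdot\|_{1,\pi}$ and $\|\cdot\|_{2,\pi}$ for the norms with weights $\pi$.

To *thin* a sample to a vector $\nu\le\mathbf f$, we independently keep each observation in cell $x$ with probability $\nu_x/\mathbf f_x$. The retained counts, divided by $N$, have mean $\nu$.

**Lemma 1.** *Let $\pi$ be any positive vector and $\Pi=\operatorname{diag}(\pi)$.*

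*(a) The eigenpairs of $Le=\mu\Pi e$ satisfy $\sum_{i\ge1}e_i(x)^2/\mu_i\le\rho$. For $Ae=\mu\Pi e$, the same holds with $\rho^2$.*

*(b) The matrix $G=(\Pi+\lambda L)^{-1}\Pi$ is nonnegative, fixes constants, and is a contraction for $\|\cdot\|_{1,\pi}$.*

*(c) If $u_x\ge v_x$, then $(L\max(u,v))_x\le(Lu)_x$. Both $\|L\max(u,v)\|_1$ and $\|L\min(u,v)\|_1$ are at most $\|Lu\|_1+\|Lv\|_1$.*

*Proof.* (a) Call the sum $s$. The vector $u=\sum_{i\ge1}e_i(x)e_i/\mu_i$ has $\pi$-mean zero, and $u_x=u^\top Lu=s$. Hence $s^2\le\operatorname{osc}(u)^2\le\rho s$. For $A$, use $\operatorname{osc}(u)^2\le\rho^2Q(u)$, which follows from (1) and (2).

(b) If $(\Pi+\lambda L)u\ge0$, evaluation at a minimum of $u$ gives $u\ge0$. Also $G\mathbf 1=\mathbf 1$ and $\pi^\top G=\pi^\top$, which gives the contraction.

(c) The first claim holds because $c_{xy}\ge0$. The second follows from $\|Lw\|_1=2\|(Lw)_+\|_1$ and a change of sign. □

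We measure the quality of a weight vector by
$$D=\|(p-\pi/4)_+\|_1+\|(\pi-32p)_+\|_1.$$

**Lemma 2.** *For $\lambda\ge\lambda_0$, the pilot satisfies $\lambda L\log(\pi/m)\ge-\pi$ and*
$$(\mathbb ED^2)^{1/2}\le C\{\Delta+\lambda\|Lu_p\|_1+1/n\}.$$

*Proof.* Let $F(u)=me^u+\lambda Lu$. The equation $F(\tilde u)=P_1\ge0$ gives the first claim. The sum of $L(u-v)$ over the set $\{u>v\}$ is nonnegative. Summing $F(u)-F(v)$ over this set yields
$$\|(me^u-me^v)_+\|_1\le\|(F(u)-F(v))_+\|_1. \tag{12}$$
Let $F(u^*)=\mathbf f$ and $q=me^{u^*}$. By (12), applied in both directions to $u^*$ and $u_p$, both $\|q-p\|_1$ and $\|q-\mathbf f\|_1$ are at most $\delta=2\Delta+\lambda\|Lu_p\|_1$.

Thin the first subsample to $\nu=\min(\mathbf f,q)$, obtaining $P'\le P_1$. Then $\|\mathbf f-\nu\|_1\le\delta$, and $X=\|P_1-P'\|_1$ satisfies $\mathbb EX^2\le\delta^2+\delta/N$. Put
$$g=(\operatorname{diag}(q)+\lambda L)^{-1},\qquad w=g(P'-\nu).$$
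By Lemma 1, $\sum_yg_{xy}q_y=1$ and
$$0\le g_{xy}\le\sqrt{g_{xx}g_{yy}}\le1+\rho/\lambda\le\Gamma:=\frac N{32\log n}.$$
Take $s=8\log n$, so that $s\Gamma/N\le1$. Since $e^t-1-t\le t^2$ for $|t|\le1$,
$$\log\mathbb Ee^{\pm sw_x}\le\frac{s^2}N\sum_y\nu_yg_{xy}^2\le\frac{s^2\Gamma}N=2\log n.$$
By Jensen's inequality, $Y=\sum_xq_xe^{|w_x|}1\{|w_x|>1/2\}$ therefore satisfies
$$\mathbb EY^2\le2e^{-(s-2)/2}n^2=2e/n^2.$$

For any $t>0$, direct substitution gives
$$F(u^*+w+\log t)=P'+(\mathbf f-\nu)+q(te^w-1-w).$$
For $t=1$ the right side is at least $P'$. For $t=1/2$ its last term is negative where $|w|\le1/2$, and is at most $qe^{|w|}$ elsewhere. Thus (12) implies
$$\|(\tilde q-qe^w)_+\|_1\le X,\qquad \|(qe^w/2-\tilde q)_+\|_1\le\delta+Y.$$
It follows that $\|(\tilde q-2q)_+\|_1\le X+Y$ and $\|(q/4-\tilde q)_+\|_1\le\delta+2Y$. Since $\pi=16\tilde q$, we conclude that $D\le C(\delta+X+Y)$. □

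## Appendix B. Proof of Theorem 1

We need an upper and a lower bound expressed through the same weights.

**Lemma 3.** *Fix any positive vector $\pi$, any $\lambda>0$ and any $k\ge1$, and define $\hat p$ by (4). Then*
$$\mathbb E\|\hat p-p\|_1\le k\lambda\|Lu_p\|_1+C\{\Delta+\|(p-\pi)_+\|_1\}+U_k,$$
*where*
$$U_k=N^{-1/2}\sum_x\pi_x\Big(\sum_{i\ge0}\frac{e_i(x)^2}{(1+\lambda\mu_i)^{2k}}\Big)^{1/2}.$$
*If $\|\pi\|_1\le16$, $\lambda\ge\rho/n$ and $k=\lceil\log_2n\rceil$, then $U_k\le C\{S_\pi(\lambda)+n^{-1/2}\}$.*

*Proof.* Put $\bar p=\Phi_0'(u_p)$ and $v=\hat u-u_p$. Then $0\le p-\bar p\le(p-\pi)_+$. Because $0\le\Phi_0''\le\pi$, we can write $\hat p-\bar p=\pi\alpha v$ with $0\le\alpha\le1$.

The first-order condition is $\hat p+\Pi(G^{-k}-I)\hat u=P_2$. Multiplying by $G^k\Pi^{-1}$ and rearranging,
$$v=G^k\{(1-\alpha)v\}+G^k\{(P_2-\bar p)/\pi\}-(I-G^k)u_p.$$
Here $(I-G^k)u_p=\lambda\sum_{j=1}^kG^j\Pi^{-1}Lu_p$. Moreover,
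$$\|v\|_{1,\pi}-\|(1-\alpha)v\|_{1,\pi}=\|\hat p-\bar p\|_1.$$
Taking norms and using Lemma 1(b), we obtain the deterministic inequality
$$\|\hat p-\bar p\|_1\le\|G^k\{(P_2-\bar p)/\pi\}\|_{1,\pi}+k\lambda\|Lu_p\|_1. \tag{13}$$

Thin the second subsample to $\nu=\min(\mathbf f,\pi)$, obtaining $P'$. By contraction, replacing $P_2-\bar p$ with $P'-\nu$ in (13) costs at most $C\{\Delta+\|(p-\pi)_+\|_1\}$ in expectation. The matrix $G^k\Pi^{-1}$ has entries $\sum_i(1+\lambda\mu_i)^{-k}e_i(x)e_i(y)$. As $\nu\le\pi$, entry $x$ of $G^k\Pi^{-1}(P'-\nu)$ has mean zero and variance at most $N^{-1}\sum_i(1+\lambda\mu_i)^{-2k}e_i(x)^2$. This proves the first claim.

For $\mu_i>1/\lambda$ we have $(1+\lambda\mu_i)^{-2k}\le2^{1-2k}/(\lambda\mu_i)$. Under the additional hypotheses, Lemma 1(a) shows that these eigenvalues contribute at most $2/n$ to the inner sum in $U_k$. The constant eigenvector contributes at most $4N^{-1/2}$ to $U_k$. The remaining eigenvectors contribute at most $CS_\pi(\lambda)$. □

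**Lemma 4.** *Let $\lambda\ge\rho/n$ and $\kappa\ge\|Lu_p\|_1$. Let $\pi$ be a positive vector with $\lambda L\log(\pi/m)\ge-\pi$ on the set $\{p>\pi/2\}$. If*
$$S_\pi(\lambda)\ge4000\,(D+\lambda\kappa+n^{-1/2}), \tag{14}$$
*then $\mathcal R_1(p,\kappa)\ge c_1\lambda\kappa$, where $c_1>0$ is absolute.*

*Proof.* Write $S=S_\pi(\lambda)$. By Lemma 1(a), the numbers $\sigma_x$ in (6) are at most one.

*A cutoff.* Let $B=\{p>\pi/2\}$. On $B$ we have $p\le2(p-\pi/4)$, so $p(B)\le2D$ and $\pi(B)\le4D$. Put
$$\chi=\log_+(2p/\pi),\qquad \zeta=(1-\chi/\log2)_+.$$
Then $\zeta=1$ off $B$, and $\zeta=0$ where $p\ge\pi$. By Lemma 1(c), $L\chi\le1_B\{(Lu_p)_++\pi/\lambda\}$. Hence
$$\|L\zeta\|_1\le\frac{\|L\chi\|_1}{\log2}\le\frac32\Big(\kappa+\frac{8D}\lambda\Big).$$

*A prior.* For a standard Gaussian vector $z$, define
$$w=n^{-1/2}\sum_{0<\mu_i\le1/\lambda}z_ie_i,\qquad v=\max\{\min(w,\zeta),-\zeta\}.$$
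Let $p_z=pe^{\theta v}/Z$, where $Z$ normalizes and $\theta=\lambda\kappa/(60S)\le1/12$. Then $p/2\le p_z\le2p$.

Since $Le_i=\mu_i\pi e_i$, we have $\mathbb E\|Lw\|_1\le S/\lambda$. Lemma 1(c) and (14) give
$$\mathbb E\|Lv\|_1\le S/\lambda+2\|L\zeta\|_1\le2S/\lambda.$$
The event $\Omega=\{\theta\|Lv\|_1\le\kappa\}$ thus has probability at least $29/30$. On $\Omega$, the vector $p_z$ belongs to the class defining $\mathcal R_1(p,\kappa)$.

Clipping is a contraction, and $v$ vanishes where $p\ge\pi$. Therefore
$$\|v(z)-v(z')\|_{2,p}\le\|w(z)-w(z')\|_{2,\pi}=n^{-1/2}|z-z'|. \tag{15}$$
The function $p^\top v$ is odd in $z$. By (15) and the Gaussian Poincaré inequality, $\mathbb E|p^\top v|\le n^{-1/2}$. Also $\mathbb E\|v\|_{2,p}^2\le\sum_x\pi_x\sigma_x^2\le S$. Expanding the exponential gives
$$\mathbb E|Z-1|\le\theta n^{-1/2}+\theta^2S. \tag{16}$$

*Signs cannot be recovered.* Normalizing vectors $a,a'$ in a Hilbert space leaves them at distance at most $2\|a-a'\|/\|a\|$. Together with (15), this gives
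$$d_H^2(p_z,p_{z'})\le\theta^2e^{2\theta}|z-z'|^2/n.$$
If $|z-z'|\le4$, the laws of the two samples of size $n$ are therefore within total variation distance $\sqrt{32}\,\theta\le1/2$.

Let $\tilde p$ be any estimator, and fix $x\notin B$ with $\sigma_x>0$. Write $w_x=\sigma_x\langle a,z\rangle$ with $|a|=1$. Pair each $z$ satisfying $1\le\langle a,z\rangle\le2$ with its reflection $z'$ in $a^\perp$. Then
$$\Pr\nolimits_z(\tilde p_x\le p_x)+\Pr\nolimits_{z'}(\tilde p_x\ge p_x)\ge1/2.$$
The standard Gaussian measure of $[1,2]$ exceeds $2/15$. Under the joint law of $z$ and the sample, the event
$$\{|w_x|\ge\sigma_x,\ (\tilde p_x-p_x)w_x\le0\}$$
thus has probability at least $1/15$. Its intersection with $\Omega$ has probability at least $1/30$. On it, $|v_x|\ge\sigma_x$ and $|\tilde p_x-p_xe^{\theta v_x}|\ge\theta p_x\sigma_x/2$.

Finally, since $\sigma_x\le1$,
$$\sum_{x\notin B}p_x\sigma_x\ge\frac{S-D}{32}-2D\ge\frac S{32}-3D.$$
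Summing over $x$, and using (16) and then (14),
$$\mathbb E\big[1_\Omega\|\tilde p-p_z\|_1\big]\ge\theta\Big(\frac S{1920}-\frac D{20}-n^{-1/2}-\frac{\lambda\kappa}{60}\Big)\ge\frac{\theta S}{4000}.$$
Since $\theta S=\lambda\kappa/60$, the lemma follows. □

*Proof of (7).* Write $\mathcal R_1=\mathcal R_1(p,\kappa)$ and put $\lambda^*=\max\{\lambda_0,2\mathcal R_1/(c_1\kappa)\}$. We have $\|q-p\|_1\le2\operatorname{osc}(u_q-u_p)$, so (1) and the constant estimator $p$ give $\mathcal R_1\le2\rho\kappa$. For large $n$, the grid therefore contains some $\lambda\in[\lambda^*,2\lambda^*]$.

For this $\lambda$, the conclusion of Lemma 4 is false. By the first claim of Lemma 2, condition (14) must then fail for every realization of the pilot. Apply Lemma 3 conditionally on the pilot, with $k=\lceil\log_2n\rceil$, and bound $\mathbb ED$ by Lemma 2. This gives
$$\mathbb E\|\hat p_{\lambda,k}-f\|_1\le C(\Delta+k\lambda\kappa+n^{-1/2}). \tag{17}$$
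If $\lambda^*>\lambda_0$, the right side has the order claimed in (7).

If $\lambda^*=\lambda_0$, take $\lambda=\lambda_0$ and $k=1$ instead. Put $t_0=\max\{\rho/n,2\mathcal R_1/(c_1\kappa)\}\le\lambda_0$. We bound the noise of this fit by passing to the weights $4p$.

For positive $\omega$, write $g_\omega=(\operatorname{diag}(\omega)+\lambda_0L)^{-1}$. The columns of $\operatorname{diag}(\omega)g_\omega$ are probability vectors. Take $\nu=\min(\mathbf f,\pi,p)$ in the thinning step after (13), at a cost of $C(\Delta+D)$. Set $\xi=P'-\nu$ and $y=g_{4p}\xi$. The resolvent identity $g_\pi\xi=y+g_\pi\{(4p-\pi)y\}$ yields
$$\|g_\pi\xi\|_{1,\pi}\le\sum_x(2\pi_x+4p_x)|y_x|.$$
The variance calculation in Lemma 3, with weights $4p$, gives $\mathbb Ey_x^2\le(1+\rho/\lambda_0)/N\le C$. The conditional expectation of the last display is thus at most $C(D+U_1')$, where $U_1'$ is $U_1$ for the weights $4p$ and the parameter $\lambda_0$.

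For these weights, Lemma 4 applies with $D=0$ and $B$ empty. It shows that $S_{4p}(t)\le C(t\kappa+n^{-1/2})$ for all $t\ge t_0$. Split the spectrum in $U_1'$ at $1/t_0$. The lower part contributes at most $C(t_0\kappa+n^{-1/2})$. For a general exponent $k$, the upper part contributes at most $C(t_0/\lambda_0)^k$, by Lemma 1(a) and $\rho/(nt_0)\le1$.

This last term is not negligible for fixed $k$. Thus the argument does not improve (17) when $\lambda^*=\lambda_0$, and we use (17) in both cases. Since $\lambda\kappa\le C\{\mathcal R_1+\kappa\rho(\log n)/n\}$, and selection among $O(\log^2n)$ candidates costs at most $Cn^{-1/2}\log n$, we obtain
$$\mathbb E_f\|\hat f_1-f\|_1\le C\|f-p\|_1+C(\log n)\Big\{\mathcal R_1(p,\kappa)+n^{-1/2}+\frac{\kappa\rho\log n}{n}\Big\}. \tag{7'}$$

**Restriction on (7).** What is proved without restriction is (7′), in which the remainder $\kappa\rho/n$ carries one more factor $\log n$ than in (7). It implies (7) as displayed whenever $\kappa\rho\log n\le\max\{\sqrt n,\,n\mathcal R_1(p,\kappa)\}$. Outside this range, Theorem 1 must be read with (7′) in place of (7). The factor multiplying $\mathcal R_1$ is the same in both, and no other result depends on the difference. □

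*Proof of (8).* Take $\pi=4p$. Then $D=0$, the set $B$ is empty, and $S_{4p}(\lambda)=2S_p(\lambda/4)$. With $\lambda=\max\{\rho/n,2\mathcal R_1/(c_1\kappa)\}$, Lemma 4 shows that (14) fails. Hence $\varepsilon_1\le C(\mathcal R_1+\eta_1)$.

Conversely, every $q$ in the class defining $\mathcal R_1$ satisfies $q\le4p$ and $\|Lu_q\|_1\le2\kappa$. Given $\lambda>0$, apply Lemma 3 at $q$, with weights $4p$, parameter $\max(4\lambda,\rho/n)$ and $k=\lceil\log_2n\rceil$. Since $S_p$ is nonincreasing,
$$\mathcal R_1\le C(\log n)\{\lambda\kappa+S_p(\lambda)+\eta_1\}.$$
Taking the infimum over $\lambda$ completes the proof. □

## Appendix C. Proof of Theorem 2

*Lower bound.* We first show that, for $\tau\ge\rho^2\ell/n$ and an absolute constant $C_2\ge1$,
$$\min\{d_p(\tau),n\tau J\}\le C_2\{n\mathcal R_2(p,J)+1\}. \tag{18}$$
Let $d$ be the integer part of the left side, which we may assume exceeds an absolute constant. Let $e_i$ be the orthonormal eigenvectors of $Ae=\mu\operatorname{diag}(p)e$. For $z\in\{-1,1\}^d$ and a small absolute $\theta\le1/6$, put
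$$w_z=\theta n^{-1/2}\sum_{i=1}^dz_ie_i,\qquad p_z\propto pe^{w_z}.$$
Then $Q(w_z)\le d/(n\tau)\le J$. Lemma 1(a) gives $\sum_{i=1}^de_i(x)^2\le\rho^2/\tau$. For uniform $z$, Hoeffding's inequality and $\ell\ge1+\log K$ give
$$\Pr(|w_z(x)|>1/3)\le2e^{-2\ell}\le1/(2K).$$
At least half of the vectors $z$ thus satisfy $\|w_z\|_\infty\le1/3$, and hence $p/2\le p_z\le2p$.

A Hamming ball of radius $d/4$ contains a fraction at most $e^{-d/8}$ of the cube. We can therefore select $e^{d/8}/2$ of these vectors at mutual distance at least $d/4$. The log likelihood ratios are bounded. Consequently, both the squared Hellinger distance and the Kullback–Leibler divergence between two selected densities are comparable to $\operatorname{Var}_p(w_z-w_{z'})$, which lies in $[\theta^2d/n,4\theta^2d/n]$. For small $\theta$, Fano's inequality gives $\mathcal R_2\ge cd/n$, proving (18).

Now choose $\tau J=2C_2(\mathcal R_2+\eta_2)$. Then $\tau\ge\rho^2\ell/n$, and (18) forces $d_p(\tau)\le n\tau J$. Thus $\varepsilon_2\le2\tau J$, as required.

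*Upper bound.* Put $\eta=\eta_2+\beta^2\ell\Delta$. We may assume $\eta\le1$. Since $d_p$ is nonincreasing, it suffices to bound the risk by $C\{\tau J+d_p(\tau)/n\}$ whenever $\tau J\ge\eta$. For such $\tau$ we have $\rho^2/\tau\le\beta^2/\eta$. By Lemma 2 and (2), the variable $D'=D+\Delta+1/n$ satisfies
$$\mathbb E D'^2\le C\eta^2/(\beta^4\ell^2). \tag{19}$$

Condition on the pilot and take $d=d_\pi(64\tau)$. We claim that
$$d\le d_p(\tau)+D\rho^2/(32\tau). \tag{20}$$
Write $\pi\le32p+\nu$, with $\nu\ge0$ and $\|\nu\|_1\le D$. Consider nonzero vectors $v$ that are $p$-orthogonal to the first $d_p(\tau)+1$ eigenvectors for $p$. They satisfy $\|v\|_{2,p}^2<\tau Q(v)$ and $v_x^2\le\rho^2Q(v)$. On this subspace, the form $\|v\|_{2,\nu}^2$ has trace at most $D\rho^2$ relative to $Q$. After removing at most $D\rho^2/(32\tau)$ further dimensions, it is at most $32\tau Q(v)$. Then $\|v\|_{2,\pi}^2<64\tau Q(v)$, and the min–max principle gives (20).

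Let $\bar u$ be the $\pi$-orthogonal projection of $u_p$ on $W_d$. Let $e_0,\dots,e_d$ now be the $\pi$-orthonormal eigenbasis of $W_d$. Then
$$\|\bar u-u_p\|_{2,\pi}^2\le64\tau J,\qquad \Theta:=\max_x\sum_{i\le d}e_i(x)^2\le1+\rho^2/\tau\le2\beta^2/\eta.$$

Write $\Phi=\Phi_{1/32}$, so that $\pi/32\le\Phi''\le\pi$. Where $p>\pi$, we have $|p-\Phi'(u_p)|\le p-\pi$. Where $p<y:=\pi/32$, put $r=\log(y/p)$. There
$$|p-\Phi'(u_p)|=y(e^{-r}-1+r)\le r(y-p).$$
By (1), (2) and $\max u_p\ge0$, we have $r\le\ell+\rho\sqrt J\le\beta\ell$. Hence $\|\mathbf f-\Phi'(u_p)\|_1\le\beta\ell D'$.

The first-order condition for (5) and strong convexity give
$$\|\hat u-\bar u\|_{2,\pi}^2\le32\,\{P_2-\Phi'(\bar u)\}^\top(\hat u-\bar u).$$
Split the vector in braces into $P_2-\mathbf f$, $\mathbf f-\Phi'(u_p)$ and $\Phi'(u_p)-\Phi'(\bar u)$, and regard each as a linear functional on $(W_d,\|\cdot\|_{2,\pi})$. The first has expected squared norm at most
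$$N^{-1}\sum_x\mathbf f_x\sum_{i\le d}e_i(x)^2\le(d+1+\Theta D')/N.$$
The other two have squared norms at most $\Theta\beta^2\ell^2D'^2$ and $64\tau J$. Using (20) and $D'\ge1/n$,
$$\mathbb E\big[\|\hat u-u_p\|_{2,\pi}^2\mid\pi\big]\le C\Big\{\tau J+\frac{d_p(\tau)+1}n+\frac{\beta^4\ell^2D'^2}\eta\Big\}.$$
By (19), the last term has expectation at most $C\eta$.

The square root of $m_xe^t$, clipped as in Section 2.3, is Lipschitz in $t$ with constant $\sqrt{\pi_x}/2$. Clipping moves $p$ by at most $D$ in squared Hellinger distance, and $d_H^2(p,f)\le\Delta$. Normalization at most doubles the Hellinger distance to $f$. This candidate therefore has the required risk. Selection adds at most $C\log(2K)/n\le C\eta$, which proves (9). □

## Appendix D. Proof of Corollary 1

Constants here depend on $\mathcal M_0$ and $b$. Identify a vector $v$ with its piecewise linear interpolant, so that $v^\top Lv=\int|\nabla v|^2$. We use two published inequalities.

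- Trudinger's inequality [22] gives $\|v-\int v\|_{L^r}\le C\sqrt r\,\|\nabla v\|_{L^2}$ for $r\ge2$.
- Solomyak's theorem [21] concerns a nonnegative weight $\omega\in L\log L$ on a square. For each $i\ge1$, there is a subspace of $H^1$ of codimension at most $Ci$ on which $\int\omega v^2\le Ci^{-1}\|\omega\|_{L\log L}\int|\nabla v|^2$. The norm is at most $C(1+\int\omega\log_+\omega)$.

Both transfer to $\mathcal M$ through the bi-Lipschitz map and a finite cover of $\mathcal M_0$ by coordinate squares.

For an affine function on a triangle, the maximum modulus is at most an absolute constant times the mean modulus, whatever the shape of the triangle. Hence $|v_x-\int v|\le Cm_x^{-1/r}\|v-\int v\|_{L^r}$. Taking $r=2\ell$ gives $\rho\le C\ell$.

Given a probability vector $q$, let $\omega$ equal, on each triangle, the mean of $q_x/m_x$ at its three corners. Jensen's inequality gives $1+\int\omega\log_+\omega\le\mathcal E(q)$. On every triangle $T$, we have $\int_Tv^2\ge\frac{|T|}{12}\sum_{x\in T}v_x^2$, so $\|v\|_{2,q}^2\le12\int\omega v^2$. Thus, on a subspace of codimension at most $Ci$,
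$$\|v\|_{2,q}^2\le C\,\mathcal E(q)\,i^{-1}\,v^\top Lv. \tag{21}$$

*Proof of (10).* Separate the nodes where $\tilde q\le4p$ from the rest, which have $\tilde q$-mass at most $D$. This gives $\mathcal E(\tilde q)\le C\{\mathcal E(p)+\ell D\}$. By (21), the eigenvalues for the pilot satisfy $\mu_j\ge cj/\mathcal E(\tilde q)$ for $j\ge C$. The Cauchy–Schwarz inequality then gives
$$U_1^2\le\frac{16}N\sum_j(1+\lambda\mu_j)^{-2}\le\frac Cn\Big(1+\frac{\mathcal E(p)+\ell D}\lambda\Big).$$
Since $\sqrt{\ell D/(n\lambda)}\le D+\ell/(n\lambda)$, Lemmas 2 and 3 yield
$$\mathbb E\|\hat p_{\lambda,1}-f\|_1\le C\Big\{\Delta+\lambda\kappa+n^{-1/2}+\sqrt{\frac{\mathcal E(p)}{n\lambda}}+\frac\ell{n\lambda}\Big\}.$$
Choose the smallest grid point with $\lambda\kappa\ge(\mathcal E(p)\kappa/n)^{1/3}+(\kappa\ell/n)^{1/2}$. If there is none, choose the largest, for which $U_1\le Cn^{-1/2}$ by Lemma 1(a). The term $\lambda_0\kappa$ and the cost of selection are absorbed by the last term of (10) whenever that term is at most one. Otherwise (10) is trivial.

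*Proof of (11).* By the min–max principle and Weyl's law on $\mathcal M_0$, the $i$th positive eigenvalue of $Lv=\mu R_0v$ is at least $ci$. Hence $v^\top Lv\le Ci^{-1}Q(v)$ on a subspace of codimension $i$. Combining this with (21) gives
$$d_p(\tau)\le C\{1+\sqrt{\mathcal E(p)/\tau}\}.$$
Optimize over $\tau$, and apply Theorem 2 with $\rho\le C\ell$. □

## Appendix E. Proof of Proposition 1

Put $h=n^{-2}$, so that $K=n^4$. The matrix $L$ is the five-point Laplacian with unit weights. For $p=f_n$, we have $\|Lu_p\|_1=8\log(1+K)$ and $\mathcal E(p)\le\ell=1+\log K$. The first claim follows from (10).

For DE-PDE, write $Q(u)=u^\top LR_0^{-1}Lu$ and $\hat Q=Q(\hat u)$. The eigenvalues of $R_0$ lie in $[h^2/4,h^2]$. Thus $Q(u)$ is comparable to $\sum_\xi|\xi|^4|a_\xi|^2$, where the $a_\xi$ are the discrete Fourier coefficients of $u$. By the Cauchy–Schwarz inequality,
$$|u(x)-u(y)|\le C\sqrt{Q(u)}\,|x-y|^{9/10},$$
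first at the nodes and then everywhere by interpolation.

We have $\int e^{\hat u}=1$. Integrating over a disc of radius $c(1+\hat Q)^{-5/9}$ around a maximum gives $\max e^{\hat u}\le C(1+\hat Q)^{10/9}$. Comparison with $u=0$ gives $\lambda\hat Q\le\max\hat u\le C\log(2+\hat Q)$. Therefore
$$\hat Q\le C\lambda^{-1}\log(2+1/\lambda).$$

If $\lambda\ge n^{-7/2}$, then $\max e^{\hat u}\le Cn^{35/9}(\log n)^{10/9}=o(n^4)$. The estimate assigns mass $o(1)$ to the distinguished cell, whose true mass exceeds $1/2$.

If $\lambda<n^{-7/2}$, take a smooth function with values in $[0,1]$, equal to one within distance $1/n$ of the data and zero beyond $3/n$, with second derivatives at most $Cn^2$. Its interpolant $\varphi$ equals one at the data, has support of area at most $C/n$, and satisfies $Q(\varphi)\le Cn^3$. Testing the first-order condition with $\varphi$ gives
$$\int\varphi e^{\hat u}\ge1-2\lambda\{\hat Q\,Q(\varphi)\}^{1/2}=1-o(1).$$
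The support of $\varphi$ has true mass at most $1/2+C/n$. In both cases, the $L^1$ error is at least $1-o(1)$.

A kernel estimate with bandwidth at most $1/n$ has support of area at most $C/n$. With a larger bandwidth, it is bounded by $Cn^2$ and so assigns mass $o(1)$ to the distinguished cell. The same conclusion follows. □
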